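# Sharp Minimax Rates in Every $\ell_q$ Norm for High-Dimensional Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $s$-sparse best linear predictor of $Y$ given $X\in\mathbb R^p$ from $n$ labeled and $N$ unlabeled observations, when the linear model may be wrong. Deng, Ning, Zhao and Zhang proved a minimax lower bound for every $\ell_q$ loss. For $q=1,2$ they matched it up to logarithmic factors, provided that the conditional mean can be learned. We remove these factors, prove that the error of the conditional mean model must enter the rate, and treat all $q\in[1,\infty]$. For $q>2$ their lower bound is in general not attainable. When $s$ is polynomially smaller than $\sqrt p$, the exact rate is obtained by replacing $s^{1/q}$ with $s^{1/q}+s\sqrt{\log p/(n+N)}$. For larger $s$, the new term persists up to logarithms while $n+N$ is polynomially smaller than $p$, and vanishes once $n+N\gtrsim p\log p$. Our estimators need only two moments of the residual and no sparsity of the precision matrix.

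**Key Words:** Debiasing; high dimensionality; minimax rate; model misspecification; semi-supervised learning.

## 1 Introduction

Outcomes are often expensive to record while covariates are plentiful, and one would like to know what the extra covariates are worth. Suppose that we observe $n$ independent copies of $(X,Y)$ and $N$ further copies of $X$, and put $m=n+N$. Write
$$Y=f(X)+\epsilon,\qquad f(X)=\mathbb E(Y\mid X),\qquad \theta^*=\arg\min_\theta\mathbb E(Y-X^T\theta)^2 .$$
The target $\theta^*$ is $s$-sparse. The noise level is $\sigma$, and the misspecification $f(X)-X^T\theta^*$ has $L_2$ norm at most $\Phi$. We also have a conditional mean model $h$, possibly fitted on separate data, whose $L_2$ error is at most $G$. All rates below involve
$$\tau=\frac{\Phi}{\sqrt m}+\frac{\sigma+G}{\sqrt n}.$$

Deng et al. (2024) proved the lower bound
$$s^{1/q}\Big(\frac{\Phi}{\sqrt m}+\frac{\sigma}{\sqrt n}\Big)\sqrt{\log(p/s)},\qquad 1\le q\le\infty. \tag{1.1}$$
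Their main theorem gives an estimator with $\ell_q$ error
$$O_p\big(K_1\,\tau\,s^{1/q}\sqrt{\log p}\big),\qquad q=1,2. \tag{1.2}$$
Here $K_1$ bounds the entries of the design, and is of order $\sqrt{\log(pm)}$ for Gaussian covariates. Thus the bounds differ by logarithmic factors, only one of them contains $G$, and (1.1) has no counterpart for $q>2$. The last gap includes the sup-norm, which governs variable selection.

Our first contribution is a stronger lower bound. It contains $G$, and it has a new term that can dominate when $q>2$. Our second contribution is to remove $K_1$ from (1.2) and reduce $\log p$ to $\log(ep/s)$. Our third contribution is an estimator for all $q$ at once. When $s\log p\le c_0n$, $G\le\Phi$ and $m$ is at most polynomial in $p$, these results give the following rates for any fixed $\gamma\in(0,1)$.

| Loss | Regime | Minimax rate |
|---|---|---|
| $1\le q\le2$ | all | $\tau s^{1/q}\sqrt{\log(ep/s)}$ |
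| $2<q\le\infty$ | $s^2\le p^{1-\gamma}$ | $\tau\{s^{1/q}\sqrt{\log p}+s\log p/\sqrt m\}$ |
| $2<q\le\infty$ | $m\le p^{1-\gamma}$ | the same, up to $\log^2p$ in the second term |
| $2<q\le\infty$ | $m\gtrsim p\log p$, $s\le p^{1-\gamma}$ | $\tau s^{1/q}\sqrt{\log p}$ |

### 1.1 Related work

The modified score and the semi-supervised lasso that we start from are due to Deng et al. (2024). The closest later papers concern inference on one linear functional. Ying et al. (2026) allow misspecification but assume that the precision matrix has sparse rows. Chen and Zhang (2023) observed that unlabeled data can reduce bias even in a correct linear model. Their gain depends on the sparsity of a column of the precision matrix; see Remark 3.5.

One-step bias correction goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). For one coefficient in a supervised linear model with $s$ below $\sqrt p$, Cai and Guo (2017) and Javanmard and Montanari (2018) showed that an unknown covariance costs $s\log p/n$. Their constructions build on Ren et al. (2015), and Xie and Huang (2026) treat general loadings. The factor $\log(ep/s)$ for the supervised lasso is due to Bellec et al. (2018). Other borrowed ideas are credited where they are used.

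### 1.2 Organization of the paper

Section 2 states the lower bound and Section 3 constructs the estimators. Section 4 combines the two. Proofs and a discussion of what remains open are in the Supplementary Materials.

### 1.3 Notations

Let $\Sigma=\mathbb EXX^T$ and $\|w\|_A=(w^TAw)^{1/2}$. The Euclidean norm of the $k$ largest entries of $w$ in absolute value is $\|w\|_{(k)}$. The sub-Gaussian norm of a vector $Z$ is $\sup_{\|v\|_2=1}\sup_{j\ge1}j^{-1/2}(\mathbb E|v^TZ|^j)^{1/j}$. Set
$$L=\log(epm),\qquad L_s=\log(ep/s)+s^{-1}\log m,\qquad \mathcal D_k=\{d\in\mathbb Z^p:\|d\|_1=k\}.$$
Since $|\mathcal D_k|\le\binom{2p+k-1}{k}$, we have $|\mathcal D_k|\le e^{kL}$ and $\log(2m|\mathcal D_s|)\lesssim sL_s$. Constants $c,C$ may change from line to line. They depend only on the fixed numbers $M,\gamma,\alpha$ below, and never on $q$.

## 2 Minimax Lower Bound in Every $\ell_q$ Norm

**Assumption 1.**

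- (A1) $\mathbb EX=0$, the sub-Gaussian norm of $\Sigma^{-1/2}X$ is at most $M$, $\Lambda_{\min}(\Sigma)\ge1/M$, and $\max_j\Sigma_{jj}\le M$.
- (A2) $\mathbb E\epsilon^2\le\sigma^2$, $\|f(X)-X^T\theta^*\|_{L_2}\le\Phi$, and $\|\theta^*\|_0\le s\le p$.

These are the distributional conditions behind (1.2), without boundedness of $X$ or independence of $\epsilon$ and $X$.

For a known function $h$, let $\mathcal P_h$ consist of the laws that satisfy Assumption 1 and
$$\|f(X)-h(X)-X^T\beta\|_{L_2}\le G\quad\text{for some $s$-sparse }\beta .$$
Thus $h$ describes the nonlinear part of $f$ to accuracy $G$. The class $\mathcal P_0$ is the linear model when $\Phi=G=0$. When $G=\Phi$, it restricts $f$ only through Assumption 1. Allowing randomized estimators, define
$$\mathfrak R_q=\sup_h\ \inf\Big\{t:\ \text{some }\hat\theta\text{ satisfies }\sup_{P\in\mathcal P_h}P(\|\hat\theta-\theta^*\|_q>t)\le\tfrac14\Big\}.$$

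**Assumption 2.** Fix $\gamma\in(0,1)$ and $M\ge M_0(\gamma)$, where $M_0(\gamma)$ is sufficiently large. We have $0\le G\le\Phi$, $s\ge2$, $s\log p\le c_0n$ and $p\ge p_0$, where $c_0$ and $p_0$ depend only on $M$ and $\gamma$.

**Theorem 2.1.** Under Assumption 2, for all $N\ge0$ and $1\le q\le\infty$,
$$\mathfrak R_q\ge c\,\tau\Big\{s^{1/q}\sqrt{\log(ep/s)}+\frac{\omega s}{\sqrt m}\Big\},\qquad 
\omega=\begin{cases}\log p,& s^2\le p^{1-\gamma},\\ 1/\log p,& m\le p^{1-\gamma}<s^2,\\ 0,&\text{otherwise.}\end{cases}$$

**Remark 2.2.** For $G=0$, the proof uses independent Gaussian noise and two kinds of conditional mean: $s$-sparse linear functions, and $\Phi(x_1^2-x_2^2)$. Both kinds belong to the pairwise interaction class and to the additive class of Deng et al. (2024). So the bound with $G=0$ also holds over each of those classes, with designs satisfying (A1).

## 3 Optimal Semi-Supervised Estimators

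In this section $h$ is fixed and $\|f(X)-h(X)\|_{L_2}\le G$.

### 3.1 Motivation and the main step

Define the modified score
$$\Psi(\theta)=\frac1n\sum_{i\le n}X_i\{Y_i-h(X_i)\}+\frac1m\sum_{i\le m}X_i\{h(X_i)-X_i^T\theta\},$$
whose mean is $\Sigma(\theta^*-\theta)$. With $\hat\Sigma=m^{-1}\sum_{i\le m}X_iX_i^T$, the semi-supervised lasso is
$$\tilde\theta\in\arg\min_\theta\ \theta^T\hat\Sigma\theta-2\Psi(0)^T\theta+2\lambda\|\theta\|_1. \tag{3.1}$$

Put $\delta=\theta^*-\tilde\theta$. For any vectors $u$ and $v$,
$$v^T\tilde\theta+u^T\Psi(\tilde\theta)-v^T\theta^*=(\Sigma u-v)^T\delta+u^T\{\Psi(\tilde\theta)-\Sigma\delta\}. \tag{3.2}$$
The ideal choice $u=\Sigma^{-1}v$ is in general out of reach when $m\ll p$. In a correct linear model one makes $\hat\Sigma u-v$ small and conditions on the design. Under misspecification the residual is not centered given the design, so this argument is unavailable.

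We instead make the population vector $\Sigma u-v$ small along sparse directions, without estimating $\Sigma^{-1}v$. We do so for a family of $k$-sparse vectors $v$. Correcting coordinates separately bounds the bias in each of them. Correcting $k$ at a time gives the same bound for their joint Euclidean norm, which is what $2<q<\infty$ requires.

### 3.2 Computation of the correction

Form three disjoint folds, each with $\lfloor n/3\rfloor$ labeled and $\lfloor N/3\rfloor$ unlabeled observations. Let $\ell$ be their common size. Fix $1\le k\le s$, and put
$$\eta=\sqrt{kL/\ell},\qquad \mathcal V_k=\{d/\|d\|_2:d\in\mathcal D_k\}.$$

*Step 1.* On fold 1, compute $\tilde\theta$ with $\lambda=C_1\tau\sqrt L$ for a large constant $C_1$, and the sample second-moment matrix $\hat\Sigma_0$. With $C_0$ from Lemma S.3, put
$$\rho(w)=\big(w^T\hat\Sigma_0w+C_0L\|w\|_1^2/\ell\big)^{1/2},\qquad \mathcal Z=\{d/\rho(d):d\in\mathcal D_k\}.$$

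*Step 2.* Let $X_1,\dots,X_\ell$ denote the covariates in fold 2. For each $v\in\mathcal V_k$, start from $r_0=0$ and iterate
$$w_t=\frac{\sum_{z\in\mathcal Z}z\,e^{\eta z^Tr_{t-1}}}{\sum_{z\in\mathcal Z}e^{\eta z^Tr_{t-1}}},\qquad u_t=\frac{2\sqrt M\,w_t}{\rho(w_t)},\qquad r_t=r_{t-1}+v-X_tX_t^Tu_t, \tag{3.3}$$
with $u_t=0$ if $w_t=0$. Set $\hat u_v=\ell^{-1}\sum_tu_t$.

*Step 3.* With $\Psi$ computed on fold 3, put $\hat T_v=v^T\tilde\theta+\hat u_v^T\Psi(\tilde\theta)$ and solve the linear program
$$\check\theta\in\arg\min_\theta\max_{v\in\mathcal V_k}|v^T\theta-\hat T_v| .$$
The estimator $\hat\theta_k$ keeps the $s$ largest entries of $\check\theta$ in absolute value and sets the others to zero.

Recursion (3.3) is an approachability strategy (Blackwell, 1956) with exponential weights. The averaging is an online-to-batch conversion (Cesa-Bianchi et al., 2004).

When $m$ exceeds $p$, we use a different second step. Take $k=1$ and divide fold 2 into $J=\lceil\log_2(2s)\rceil$ batches of size $\lfloor\ell/J\rfloor$, with second-moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_J$. Run the preconditioned Richardson iteration
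$$u_0=0,\qquad u_t=u_{t-1}+\hat\Sigma_0^{-1}(v-\hat\Sigma_tu_{t-1}),\qquad \hat u_v=u_J. \tag{3.4}$$
Call the resulting estimator $\hat\theta_{\rm R}$.

### 3.3 Theoretical properties

In the next three theorems, Assumption 1 holds, $n\ge3$, and $sL\le cm$ for a sufficiently small $c$. For any fixed $\alpha\in(0,1)$, each conclusion holds with probability at least $1-\alpha-C/p$.

**Theorem 3.1.** If $\lambda\ge C_1\tau\sqrt{L_s}$ with $C_1$ large enough, the estimator (3.1) satisfies
$$\|\tilde\theta-\theta^*\|_\Sigma\le C\sqrt s\,\lambda,\qquad \|\tilde\theta-\theta^*\|_q\le Cs^{1/q}\lambda\quad(1\le q\le2).$$

**Theorem 3.2.** Let $k=\lceil s^2L/m\rceil$. Simultaneously for all $1\le q\le\infty$,
$$\|\hat\theta_k-\theta^*\|_q\le C\tau\Big\{s^{1/q}\sqrt L+\frac{sL}{\sqrt m}\Big\}.$$
For $q=\infty$, the same bound holds for the polynomial-time estimator $\hat\theta_1$.

**Theorem 3.3.** If $m\ge C(p+sL)\log(2s)$, then $\|\hat\theta_{\rm R}-\theta^*\|_q\le C\tau s^{1/q}\sqrt L$ for all $1\le q\le\infty$.

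**Remark 3.4** (Comparison with Deng et al., 2024). Theorem 3.1 also holds for their cross-fitted lasso. There $G$ is the $L_2$ error of the fitted mean, of order $b_n+G_h$ in their notation. If $\log m\lesssim s\log(ep/s)$, the theorem replaces $K_1\sqrt{\log p}$ in (1.2) by $\sqrt{\log(ep/s)}$. In sup-norm, (1.2) gives only the $\ell_2$ bound. When $L\asymp\log p$, Theorem 3.2 improves this by a factor of order $K_1\min\{\sqrt s,\sqrt{m/(s\log p)}\}$.

**Remark 3.5** (Comparison with Chen and Zhang, 2023). For one coefficient in a Gaussian linear model, their Theorem 3 has bias
$$\sigma\min\{s\log p/n,\ s_\Omega\log p/\sqrt{nm}\},$$
where $s_\Omega$ is the sparsity of a column of $\Sigma^{-1}$. In that model our bias term is $\sigma s\log p/\sqrt{nm}$ whatever $s_\Omega$ is; see Corollary 4.1. They also prove asymptotic normality, which we do not study.

## 4 The Value of the Unlabeled Data

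**Corollary 4.1.** Suppose that Assumption 2 holds and $m\le p^M$.

(a) If $1\le q\le2$, then $\mathfrak R_q\asymp\tau s^{1/q}\sqrt{\log(ep/s)}$.

(b) If $s^2\le p^{1-\gamma}$, then $\mathfrak R_q\asymp\tau\{s^{1/q}\sqrt{\log p}+s\log p/\sqrt m\}$ for every $q$.

(c) If $m\le p^{1-\gamma}$, the upper bound in (b) holds. The lower bound holds with its second term divided by $\log^2p$.

(d) If $m\ge Cp\log p$ and $s\le p^{1-\gamma}$, then $\mathfrak R_q\asymp\tau s^{1/q}\sqrt{\log p}$ for every $q$.

**Remark 4.2** (When (1.1) is attainable). In case (b) with $G\lesssim\sigma$, the bound (1.1) is attainable if and only if $n+N\gtrsim s^{2-2/q}\log p$.

**Remark 4.3** (No knowledge of $f$). Take $G=\Phi$, so that $\tau\asymp(\sigma+\Phi)/\sqrt n$. For $q\le2$, no amount of unlabeled data improves the supervised rate. For $q>2$, unlabeled data still reduce the second term, by the factor $\sqrt{n/m}$.

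**Remark 4.4** (A jump at $m\approx p$). Let $q=\infty$, $s=p^{3/4}$, $n=p^{4/5}$ and $m=p^b$. Up to logarithms, $\mathfrak R_\infty/\tau$ equals $p^{3/4-b/2}$ for $4/5\le b<1$, and equals $1$ for $b>1$. Its exponent therefore drops by $1/4$ at $b=1$.

## Supplementary Materials

### S.1 Preliminary Lemmas

The first lemma is what removes $K_1$. Compare Mendelson (2016), whose multiplier bounds require more than two moments. We use two known results.

- **Sub-Gaussian comparison** (van Handel, 2025, Corollary 1.2; see also Song and Talagrand, 2026). Suppose that $Z$ is centered and $P(|v^TZ|>x)\le2e^{-x^2/2}$ for all unit $v$ and $x\ge0$. Then $Z=c\,\mathbb E(g\mid Z)$ for some coupling with a standard Gaussian vector $g$, where $c$ is universal.
- **Transport inequality** (Talagrand, 1996). Any law $\mu$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$.

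**Lemma S.1.** Let $(X_i,R_i)$, $i\le\ell$, be independent copies of $(X,R)$, where $X$ satisfies (A1) and $R\in L_2$ may depend on $X$. For any finite $\mathcal U\subset\{u:\|u\|_\Sigma\le1\}$,
$$\mathbb E\max_{u\in\mathcal U}\Big|\frac1\ell\sum_iR_iu^TX_i-\mathbb E(Ru^TX)\Big|\le C\|R\|_{L_2}\sqrt{\frac{\log(2\ell|\mathcal U|)}{\ell}} .$$

*Proof.* Assume $\Sigma=I$ and $\|R\|_{L_2}=1$, and write $\|x\|_{\mathcal U}=\max_u|u^Tx|\le\|x\|_2$. Draw $g$ from the comparison coupling, conditionally independent of $R$ given $X$. Then $X=C\,\mathbb E(g\mid X,R)$.

Let $\bar R$ be the least power of two that is at least $|R|\vee1$, so that $\mathbb E\bar R^2\le5$. By symmetrization, Jensen's inequality and the contraction principle, the left side is at most
$$C\ell^{-1}\,\mathbb E\Big\|\sum_i\varepsilon_i\bar R_ig_i\Big\|_{\mathcal U},$$
where the $\varepsilon_i$ are independent random signs.

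Put $\pi_j=P(\bar R=2^j)\le5\cdot4^{-j}$. Given $\bar R=2^j$, the law of $g$ has density at most $1/\pi_j$ with respect to $\mathcal N(0,I)$. By the transport inequality, $g=g'+\Delta$, where $g'$ is standard Gaussian and independent of $\bar R$, and
$$\mathbb E(\|\Delta\|_2^2\mid\bar R=2^j)\le2\log(1/\pi_j).$$
The vectors $g_i'$ contribute at most $\{10\ell\log(2|\mathcal U|)\}^{1/2}$ to the expectation.

For the $\Delta_i$, we use $\pi\log(1/\pi)\le\pi\log x+1/x$. Taking $x=\ell$, the sum of the terms with $\bar R_i^2\le\ell$ has mean squared norm at most
$$2\ell\sum_{4^j\le\ell}4^j(\pi_j\log\ell+1/\ell)\le C\ell\log(2\ell).$$
Taking $x=4^j$, the sum of the remaining terms has mean norm at most
$$\ell\sum_{4^j>\ell}2^j\pi_j\sqrt{2\log(1/\pi_j)}\le C\ell\sum_{4^j>\ell}2^{-j}\sqrt j\le C\sqrt{\ell\log(2\ell)}.\qquad\square$$

Apply the lemma with $R=Y-h(X)$ and with $R=h(X)-X^T\theta$. For fixed $\theta$ and $\mathcal U$, on the whole sample or on one fold, we get
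$$\mathbb E\max_{u\in\mathcal U}\big|u^T\{\Psi(\theta)-\Sigma(\theta^*-\theta)\}\big|\le C\Big(\tau+\frac{\|\theta-\theta^*\|_\Sigma}{\sqrt m}\Big)\sqrt{\log(2m|\mathcal U|)}. \tag{S.1}$$

The next two lemmas are versions of Maurey's sampling argument; compare Oliveira (2016).

**Lemma S.2.** For $A\succ0$, $k\ge1$ and $x,w\in\mathbb R^p$,
$$|x^Tw|\le\Big(\|w\|_A^2+\frac{\max_jA_{jj}}{k}\|w\|_1^2\Big)^{1/2}\max_{d\in\mathcal D_k}\frac{|x^Td|}{\|d\|_A}.$$

*Proof.* Let $d$ be a sum of $k$ independent vectors, each equal to $\mathrm{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Then $d\in\mathcal D_k$. The vector $w'=\|w\|_1d/k$ has mean $w$, and $\mathbb E\|w'\|_A^2$ is at most the expression in parentheses. Now use $|x^Tw|\le\mathbb E|x^Tw'|$. $\square$

**Lemma S.3.** Let $\hat\Sigma$ be computed from $\ell\ge CL$ observations satisfying (A1). With probability at least $1-1/p$,
$$|w^T(\hat\Sigma-\Sigma)w|\le\tfrac12\|w\|_\Sigma^2+C_0L\|w\|_1^2/\ell\quad\text{for all }w .$$

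*Proof.* For fixed $d,d'$, Bernstein's inequality gives $|d^T(\hat\Sigma-\Sigma)d'|\le\frac12\|d\|_\Sigma\|d'\|_\Sigma$ except with probability $2e^{-c\ell}$. Take a union bound over $d,d'\in\mathcal D_k$, where $k=\lceil c\ell/(4L)\rceil$. Then apply Lemma S.2 in each argument. $\square$

### S.2 Proof of Theorem 2.1

Here $o(1)$ refers to $p\to\infty$, uniformly in the other parameters.

Let $\mathcal G(n,m)$ be the following experiment. We observe $m$ copies of $V\sim\mathcal N(0,\Sigma_V)$ in $\mathbb R^{p-2}$. The first $n$ carry responses $R=V^T\theta+\zeta$, with independent $\zeta\sim\mathcal N(0,1)$. Call $(\theta,\Sigma_V)$ *admissible* if $\|\theta\|_0\le s$, $\|\theta\|_{\Sigma_V}\le1$, and the eigenvalues of $\Sigma_V$ lie in $[1/M_1,M_1]$. The constant $M_1$ depends only on $\gamma$.

**Proposition S.4.** For every estimator in $\mathcal G(n,m)$, there is an admissible parameter under which, with probability at least $1/3$, the $\ell_q$ error exceeds
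$$c\,n^{-1/2}\big\{s^{1/q}\sqrt{\log(ep/s)}+\omega s/\sqrt m\big\}.$$

We first deduce the theorem through two reductions. In both, $X=(X_1,X_2,V)$, and (A1) holds if $M_0(\gamma)$ is large enough.

*The term $\Phi/\sqrt m$.* Start from $\mathcal G(m,m)$. With independent signs $\varepsilon_1,\varepsilon_2$ and independent $\epsilon\sim\mathcal N(0,\sigma^2)$, set
$$X_1=\varepsilon_1\sqrt{1+R_+},\qquad X_2=\varepsilon_2\sqrt{1+R_-},\qquad Y=\Phi R+\epsilon,$$
and keep $n$ of the labels. Then $f(X)=\Phi(X_1^2-X_2^2)$ for every parameter, and we take this function as $h$.

The variables $X_1,X_2$ are centered and sub-Gaussian, with variances in $[1,2]$. They are uncorrelated with each other, with $V$ and with $R$. Hence $\theta^*=(0,0,\Phi\theta)$ and $f(X)-X^T\theta^*=\Phi\zeta$. The law lies in $\mathcal P_h$, so the proposition gives the claimed bound with $\Phi/\sqrt m$ in place of $\tau$.

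*The term $(\sigma+G)/\sqrt n$.* Take $h=0$ and $\varsigma^2=\sigma^2+G^2/4$. Let $X_1,X_2$ be independent standard normals, independent of $V$. Divide the range of $|X_1|$ into $J$ equiprobable cells $I_j$, and put
$$f(X)=\varsigma V^T\theta+\frac G2\sum_{j\le J}g_j\mathbf 1\{|X_1|\in I_j\},\qquad\epsilon\sim\mathcal N(0,\sigma^2).$$
Give the $g_j$ independent standard normal priors. The step function is orthogonal to $X$, so $\theta^*=(0,0,\varsigma\theta)$. As $J\to\infty$, its $L_2$ norm is at most $G\le\Phi$ with prior probability tending to one.

Except with probability $n^2/J$, the labeled observations fall in different cells. In that case the step values and the errors together form independent $\mathcal N(0,\varsigma^2)$ noise. Letting $J\to\infty$, an estimator with failure probability at most $1/4$ over $\mathcal P_0$ yields one for $\varsigma\theta$ in $\mathcal G(n,m)$. The proposition gives the bound with $\varsigma/\sqrt n$ in place of $\tau$, and the theorem follows.

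It remains to prove Proposition S.4. It suffices to treat each term separately.

#### S.2.1 The first term

Let $s'=s\wedge\lfloor(p-2)/8\rfloor$. The sparse Varshamov–Gilbert lemma provides $\exp\{cs'\log(ep/s')\}$ binary vectors of weight $s'$, at mutual Hamming distance at least $s'/2$. Multiply them by $b=\{c'\log(ep/s)/n\}^{1/2}$ and take $\Sigma_V=I$. The pairwise divergences are at most $ns'b^2$, and the $\ell_q$ distances are at least $cbs^{1/q}$. For small $c'$, Fano's inequality gives the result.

For the second term we construct two priors, with $\theta_1=\vartheta$ and $\theta_1=-\vartheta$. Each gives mass at least $0.99-o(1)$ to admissible parameters, and the two laws of the data are within $o(1)$ in total variation. Considering the test based on the sign of $\hat\theta_1$ then shows that $|\hat\theta_1-\theta_1|>|\vartheta|/2$ with probability at least $1/3$ at some admissible parameter.

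#### S.2.2 The case $s^2\le p^{1-\gamma}$

We adapt the construction of Cai and Guo (2017) to two sample sizes. Write $V=(V_1,W)$, and put
$$k=s-1,\qquad a^2=\frac{\gamma\log p}{8m},\qquad b^2=\frac{\gamma\log p}{8n}.$$
Then $ka^2,kb^2\le1/4$. Let $v$ be uniform among the binary vectors of weight $k$ in $\mathbb R^{p-3}$. Give $(V_1,R,W)$ the covariance $I+A_v$, where the only nonzero blocks of $A_v$ are $\mathrm{Cov}(W,V_1)=av$, $\mathrm{Cov}(W,R)=bv$ and their transposes.

The regression of $R$ on $V$ has coefficient $(-kab,\,bv)/(1-ka^2)$. Its residual variance is $1-kb^2/(1-ka^2)\in[2/3,1]$, which does not depend on $v$. Dividing $R$ by the residual standard deviation gives admissible parameters with $|\theta_1|\ge kab\gtrsim s\log p/\sqrt{nm}$. The second prior changes the sign of $R$.

Before this rescaling, compare each mixture with the law having identity covariance. For $\|A\|_{\rm op},\|A'\|_{\rm op}<1$, the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ have inner product $\det(I-AA')^{-1/2}$ under $\mathcal N(0,I)$. For two draws $v,v'$ with overlap $x=v^Tv'$, the inner product for the whole sample is therefore
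$$\{1-(a^2+b^2)x\}^{-n}(1-a^2x)^{-(m-n)}\le e^{2(ma^2+nb^2)x}=p^{\gamma x/2}.$$
The overlap is hypergeometric, so its moment generating function is at most the binomial one. This gives
$$\mathbb Ep^{\gamma x/2}\le\exp\{k^2p^{\gamma/2}/(p-3)\}=1+o(1).$$
Both mixtures are thus within $o(1)$ of the same law.

#### S.2.3 The case $m\le p^{1-\gamma}$

Put $r=\lceil2/\gamma\rceil$, $\nu=\lfloor(p-3)/r\rfloor-1$ and $d=r(\nu+1)$. We first show that a well-conditioned design can look exactly collinear. Hiding a dense signal in an unknown spectrum is an idea of Verzelen and Gassiat (2018) and Kong and Valiant (2018). Our proof rests on an exact Wishart identity.

**Lemma S.5.** There is a prior on the covariance of a centered Gaussian vector $(V_0,W)\in\mathbb R^{1+d}$ with the following properties.

1. The eigenvalues lie in $[1/C,C]$, where $C$ depends only on $\gamma$, and $I\preceq\mathrm{Cov}(W)\preceq2I$.
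2. Let $(x,\mathbf W)\in\mathbb R^m\times\mathbb R^{m\times d}$ collect $m$ observations. Its law is within $o(1)$ in total variation of the law of $(\mathbf Wg,\mathbf W)$, where $g\sim\mathcal N(0,I_d/\nu)$ is independent of $\mathbf W$.

*Proof.* Let $Z_{jl}$, for $1\le j\le r$ and $0\le l\le\nu$, and $\xi$ be independent $\mathcal N(0,I_m)$ vectors. Define
$$c_j=1+\frac jr,\qquad w_j=\prod_{i\ne j}\frac{c_i}{c_i-c_j},\qquad K_j=\frac1\nu\sum_{l=1}^\nu Z_{jl}Z_{jl}^T,\qquad K=\sum_jc_jK_j,$$
and let $\Pi=(I-K_1)\cdots(I-K_r)$. We claim that
$$\mathbb E\Big(I-\sum_jw_jK_j\,\Big|\,K\Big)=\mathbb E(\Pi\mid K). \tag{S.2}$$
For symmetric $\Theta$, let $\chi=\exp\{\mathrm i\nu\,\mathrm{tr}(\Theta K)/2\}$. A Gaussian integral gives $\mathbb E(K_j\chi)=(I-\mathrm ic_j\Theta)^{-1}\mathbb E\chi$. By independence,
$$\mathbb E(\Pi\chi)=\prod_j\{I-(I-\mathrm ic_j\Theta)^{-1}\}\,\mathbb E\chi .$$
The partial fraction expansion
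$$\prod_j\Big(1-\frac1{1+c_jz}\Big)=1-\sum_j\frac{w_j}{1+c_jz}$$
and uniqueness of Fourier transforms now prove (S.2). Also, $\mathbb E(I-K_j)^2=\frac{m+1}\nu I$, so
$$\mathbb E\|\Pi\|_F^2=m\Big(\frac{m+1}\nu\Big)^r\le\frac Cp. \tag{S.3}$$

*The prior.* Let $O$ be a Haar orthogonal matrix, and let $B_1,\dots,B_r$ be independent $\chi^2_{\nu+1}/\nu$ variables. Let $\mathbf W$ be the matrix with columns $\sqrt{c_j}Z_{jl}$, multiplied on the right by $O$. Put $t_0=1/(4\max_j|w_j|)$ and
$$x_t=\sum_j\sqrt{c_jB_j-tw_j}\;Z_{j0}+\sqrt{t+1/p}\;\xi,\qquad0\le t\le t_0.$$
With probability $1-o(1)$, all $B_j$ lie in $[1/2,2]$, and then $c_jB_j-tw_j\in[1/4,5]$. Given $(O,B)$ in this event, the rows of $(x_{t_0},\mathbf W)$ are i.i.d. Gaussian with a covariance satisfying property 1. Our prior is the law of this covariance, conditioned on the event.

*The endpoint $t=0$.* Rotate each of the $r$ blocks of $Og$ onto its first coordinate, and absorb the rotations into the $Z_{jl}$ and $O$. This shows that, without the conditioning, $(x_0,\mathbf W)$ has the law of $(\mathbf Wg+p^{-1/2}\xi,\mathbf W)$. Since $m=o(\nu)$, the standard bounds on Gaussian singular values give
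$$I\preceq\mathbf W\mathbf W^T/\nu\preceq3rI \tag{S.4}$$
with probability $1-o(1)$. Given such a $\mathbf W$, deleting $p^{-1/2}\xi$ costs at most $m/p^2$ in Kullback–Leibler divergence.

*From $t=0$ to $t=t_0$.* Fix $B$ in the event above. Given all variables except $O$, the law of $\mathbf W$ depends only on $\mathbf W\mathbf W^T$. It therefore suffices to control
$$\phi(t)=\mathbb EF(x_t,\mathbf W\mathbf W^T)$$
for smooth, compactly supported $F$ with $|F|\le1$. Let $H$ be the Hessian of $F$ in its first argument.

Rotating the pair $(Z_{j0},Z_{jl})$ leaves $\mathbf W\mathbf W^T$ unchanged. Hence raising the squared coefficient of $Z_{j0}$ by $\Delta$ has the same effect in law as adding $\pm\sqrt\Delta\,Z_{jl}$ to $x_t$. Raising the squared coefficient of $\xi$ amounts to adding independent Gaussian noise. A Taylor expansion, averaged over the sign and over $l\ge1$, gives
$$\phi'(t)=\tfrac12\mathbb E\,\mathrm{tr}\Big\{\Big(I-\sum_jw_jK_j\Big)H\Big\}=\tfrac12\mathbb E\,\mathrm{tr}(\Pi H).$$
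The second equality uses (S.2), since $H$ is a function of $K$ once $\xi$ and the $Z_{j0}$ are fixed. Integrating by parts twice in $\xi$ and using (S.3),
$$|\phi'(t)|=\frac{|\mathbb E\{(\xi^T\Pi\xi-\mathrm{tr}\,\Pi)F\}|}{2(t+1/p)}\le\frac{Cp^{-1/2}}{t+1/p}.$$
Thus $|\phi(t_0)-\phi(0)|\le Cp^{-1/2}\log p=o(1)$. $\square$

We now add a sparse perturbation that conceals the sign of $\theta_1$. As in Cai and Jin (2010), we match characteristic functions at low frequencies.

*The perturbation.* Write $\hat\psi(u)=\int e^{\mathrm iux}\psi(x)\,dx$. Choose a real odd Schwartz function $\psi$ with $\int|\psi|=1$ and $\hat\psi(u)=\mathrm i\kappa u$ on $[-1,1]$, for some $\kappa>0$. To obtain one, invert $\mathrm iu$ times an even smooth cutoff, and normalize.

Let $\mu$ be the law on $\mathbb R^2$ with density $|\psi(x)\psi(y)|-\psi(x)\psi(y)$. It is centered and has finite variance. On $[-1,1]^2$, the part of $\hat\mu(u,w)$ that is odd in $w$ equals $\kappa^2uw$. Put
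$$U=\sqrt{8\log p},\quad U_1=8U\sqrt m,\quad U_2=8U\sqrt n,\quad \pi_0=\frac s{100d},\quad \vartheta=\frac{\kappa^2\pi_0\nu}{U_1U_2}\asymp\frac{s}{\sqrt{nm}\,\log p}.$$
Independently for $j\le d$, let $(U_1a_j,U_2b_j)$ be the sum of a Poisson$(\pi_0)$ number of independent draws from $\mu$.

*The two priors.* Independently draw the covariance of $(V_0,W)$ from Lemma S.5, and set
$$V=(V_0+a^TW,\ W),\qquad R=\pm(\vartheta V_0+b^TW)+\zeta .$$
Pad $V$ with independent standard normals to dimension $p-2$. Then $\theta=\pm(\vartheta,\ b-\vartheta a,\ 0)$.

By Markov's inequality, at most $s-1$ pairs $(a_j,b_j)$ are nonzero with probability at least $0.99$. Moreover $\vartheta$, $\mathbb E\|a\|_2^2$ and $\mathbb E\|b\|_2^2$ are all $o(1)$. So the parameter is admissible with probability at least $0.99-o(1)$.

*Comparison of the mixtures.* By Lemma S.5, we may replace the observations of $V_0$ by $\mathbf Wg$ at cost $o(1)$. Let $\mathbf W_j$ be the $j$th column of $\mathbf W$, and let $\bar{\mathbf W}_j$ be its first $n$ entries. Apart from $\mathbf W$ and the padding, the data become
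$$\Big(\sum_j\mathbf W_j(g_j+a_j),\ \ \pm\sum_j\bar{\mathbf W}_j(\vartheta g_j+b_j)+\boldsymbol\zeta\Big). \tag{S.5}$$
The pair $(g_j+a_j,\ \vartheta g_j+b_j)$ has characteristic function
$$\exp\Big[-\frac{(u+\vartheta w)^2}{2\nu}+\pi_0\{\hat\mu(u/U_1,w/U_2)-1\}\Big].$$
By the choice of $\vartheta$, this is even in $w$ when $|u|\le U_1$ and $|w|\le U_2$.

Let $Q_\pm$ be the law of $\big(8\sqrt m(g_j+a_j),\ \pm8\sqrt n(\vartheta g_j+b_j)\big)$ convolved with $\mathcal N(0,I_2)$. The characteristic functions of $Q_+$ and $Q_-$ agree on $[-U,U]^2$. By Fourier inversion, their densities differ by at most $Ce^{-U^2/2}=Cp^{-4}$. Both laws have bounded second moments. Integrating over the disc of radius $p$, and using Chebyshev's inequality outside it, gives
$$\mathrm{TV}(Q_+,Q_-)\le Cp^{-2}. \tag{S.6}$$

Condition on $\mathbf W$ satisfying (S.4), with $\|\mathbf W_j\|_2^2\le16m$ and $\|\bar{\mathbf W}_j\|_2^2\le16n$ for all $j$. This event has probability $1-o(1)$, because $n\ge2\log p$.

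Change the signs in (S.5) one summand at a time. When the $j$th sign is changed, regard $\boldsymbol\zeta$ and the terms in $g_l$, $l\ne j$, as Gaussian noise. Whatever the other signs are, its variance in a direction $(u,w)\in\mathbb R^{m+n}$ is
$$\frac1\nu\sum_{l\ne j}(u^T\mathbf W_l\pm\vartheta w^T\bar{\mathbf W}_l)^2+\|w\|_2^2\ \ge\ \frac12\Big(1-\frac{16m}\nu\Big)\|u\|_2^2+(1-3r\vartheta^2)\|w\|_2^2 .$$
For large $p$, the noise covariance is therefore at least
$$\frac14I\ \succeq\ \mathrm{diag}\Big(\frac{\mathbf W_j\mathbf W_j^T}{64m},\ \frac{\bar{\mathbf W}_j\bar{\mathbf W}_j^T}{64n}\Big).$$
Split off an independent Gaussian component with the covariance on the right. The laws before and after the change are then the images of $Q_+$ and $Q_-$ under one Markov kernel. Summing (S.6) over $d\le p$ changes gives total variation at most $C/p$. This proves Proposition S.4 and Theorem 2.1. $\square$

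### S.3 Proof of Theorem 3.1

Apply (S.1) at $\theta=\theta^*$ with $\mathcal U=\{d/\|d\|_\Sigma:d\in\mathcal D_s\}$. By Markov's inequality and Lemma S.2, with probability at least $1-\alpha$,
$$|\Psi(\theta^*)^Tw|\le\frac\lambda2\big(\|w\|_1+\sqrt s\|w\|_\Sigma\big)\quad\text{for all }w .$$
For a cross-fitted score, apply this argument to each fold conditionally on the other, and average.

Let $\Delta=\tilde\theta-\theta^*$ and $S=\mathrm{supp}(\theta^*)$. Comparing the objective (3.1) at $\tilde\theta$ and at $\theta^*$ gives
$$\Delta^T\hat\Sigma\Delta\le2\Psi(\theta^*)^T\Delta+2\lambda(2\|\Delta_S\|_1-\|\Delta\|_1).$$
Since $\|\Delta_S\|_1\le\sqrt{Ms}\|\Delta\|_\Sigma$, it follows that
$$\Delta^T\hat\Sigma\Delta+\lambda\|\Delta\|_1\le5\lambda\sqrt{Ms}\,\|\Delta\|_\Sigma .$$
In particular $\|\Delta\|_1\le5\sqrt{Ms}\|\Delta\|_\Sigma$. Lemma S.3 and $sL\le cm$ then give $\Delta^T\hat\Sigma\Delta\ge\|\Delta\|_\Sigma^2/4$. Hence $\|\Delta\|_\Sigma\le C\sqrt s\lambda$, $\|\Delta\|_2\le C\sqrt s\lambda$ and $\|\Delta\|_1\le Cs\lambda$. Interpolation covers $1<q<2$. $\square$

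### S.4 Proof of Theorem 3.2

Let $1\le k\le s$ be arbitrary for now. Condition on fold 1, on the event where Lemma S.3 and Theorem 3.1 hold, the latter with $\alpha/2$. Then
$$\|\delta\|_\Sigma\le C\tau\sqrt{sL},\qquad\|\delta\|_1\le C\tau s\sqrt L, \tag{S.7}$$
and, for all $w$,
$$\|w\|_\Sigma/\sqrt2\le\rho(w)\le2\|w\|_\Sigma+C\sqrt{L/\ell}\,\|w\|_1 .$$

*Bias.* Each $d\in\mathcal D_k$ is $k$-sparse, so $\|d\|_1\le\sqrt{Mk}\|d\|_\Sigma$ and $\rho(d)\le C\|d\|_\Sigma$. Each $z\in\mathcal Z$ satisfies $\|z\|_\Sigma\le\sqrt2$ and $\|z\|_1\le\sqrt{2Mk}$. The same holds for the convex combination $w_t$. Thus $\rho(w_t)\le2\|w_t\|_\Sigma+C\eta$. Also $\|u_t\|_\Sigma\le C$, and hence $\|\hat u_v\|_\Sigma\le C$.

Writing $x=\|w_t\|_\Sigma$, we obtain the drift bound
$$w_t^T(v-\Sigma u_t)\le\sqrt M\,x-\frac{2\sqrt M\,x^2}{2x+C\eta}\le C'\eta. \tag{S.8}$$

Let $\mathbb E_{t-1}$ denote expectation given $X_1,\dots,X_{t-1}$, which determine $u_t$. The variable $z^T(v-X_tX_t^Tu_t)$ has bounded conditional sub-exponential norm, and $\eta$ is small. Therefore
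$$\mathbb E_{t-1}e^{\eta z^T(v-X_tX_t^Tu_t)}\le1+\eta z^T(v-\Sigma u_t)+C\eta^2 .$$
For the potential $S_t=\sum_{z\in\mathcal Z}e^{\eta z^Tr_t}$, the definition of $w_t$ and (S.8) give
$$\mathbb E_{t-1}S_t\le S_{t-1}\{1+\eta w_t^T(v-\Sigma u_t)+C\eta^2\}\le S_{t-1}e^{C\eta^2}.$$
Since $S_0\le e^{kL}$ and $\ell\eta^2=kL$, we get $\mathbb ES_\ell\le e^{CkL}$.

Likewise, the martingale $Q=\sum_t(X_tX_t^T-\Sigma)u_t$ satisfies $\mathbb Ee^{\eta z^TQ}\le e^{CkL}$ for each $z\in\mathcal Z$. Now $\ell(v-\Sigma\hat u_v)=r_\ell+Q$, so convexity yields
$$\mathbb E\sum_{z\in\mathcal Z}\exp\Big\{\frac{\eta\ell}2z^T(v-\Sigma\hat u_v)\Big\}\le e^{CkL}.$$
Use Markov's inequality, a union bound over $\mathcal V_k$, and the symmetry of $\mathcal Z$. With probability at least $1-1/p$,
$$|d^T(v-\Sigma\hat u_v)|\le C\eta\|d\|_\Sigma\quad\text{for all }d\in\mathcal D_k,\ v\in\mathcal V_k .$$
Lemma S.2 and (S.7) now give a bound that does not depend on $k$:
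$$\max_v|(\Sigma\hat u_v-v)^T\delta|\le C\eta\big(\|\delta\|_\Sigma+\|\delta\|_1/\sqrt k\big)\le C\tau sL/\sqrt m. \tag{S.9}$$

*Noise.* Condition on folds 1 and 2, and apply (S.1) to the vectors $\hat u_v$. By (S.7), $\|\delta\|_\Sigma/\sqrt m\le C\tau$. So, with probability at least $1-\alpha/2$,
$$\max_v|\hat u_v^T\{\Psi(\tilde\theta)-\Sigma\delta\}|\le C\tau\sqrt{kL}. \tag{S.10}$$

*Conclusion.* Put $e=\check\theta-\theta^*$. By the definition of $\check\theta$, $\max_v|v^Te|\le2\max_v|\hat T_v-v^T\theta^*|$. Lemma S.2 with $A=I$, applied to $k$-sparse unit vectors, shows that $\|e\|_{(k)}\le\sqrt2\max_v|v^Te|$. Hence (3.2), (S.9) and (S.10) give
$$\|e\|_{(k)}\le C\tau\big(\sqrt{kL}+sL/\sqrt m\big). \tag{S.11}$$

Let $S\supseteq\mathrm{supp}(\theta^*)$ have size $s$, and let $\hat S$ be the set of retained coordinates. Pair each $j\in S\setminus\hat S$ with a distinct $j'\in\hat S\setminus S$. Then $|\theta_j^*|\le|e_j|+|\check\theta_{j'}|=|e_j|+|e_{j'}|$. Entries of $e$ outside its largest $k$ are at most $\|e\|_{(k)}/\sqrt k$ in absolute value. For $q\ge2$, we conclude that
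$$\|\hat\theta_k-\theta^*\|_q\le2\|e_{S\cup\hat S}\|_q\le2\Big\{1+\frac{(2s)^{1/q}}{\sqrt k}\Big\}\|e\|_{(k)}. \tag{S.12}$$

Taking $k=1$ and $q=\infty$ proves the claim about $\hat\theta_1$. For $k=\lceil s^2L/m\rceil\le s$, (S.11) reads $\|e\|_{(k)}\le C\tau\sqrt{kL}$. Since $\sqrt{kL}\le\sqrt L+sL/\sqrt m$, (S.12) proves the theorem for $q\ge2$. In particular, the $\ell_2$ error is at most $C\tau\sqrt{sL}$. The error vector is $2s$-sparse, so Hölder's inequality covers $q<2$. $\square$

### S.5 Proof of Theorem 3.3

The batch size $b$ is at least $C(p+sL)$. Put $A_t=\Sigma^{-1/2}\hat\Sigma_t\Sigma^{-1/2}$. By the sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1), $\|A_t-I\|_{\rm op}\le1/5$ for all $0\le t\le J$, except with probability $2(J+1)e^{-p}$. On this event $B=I-A_0^{-1}$ has norm at most $1/4$, and $\|I-A_0^{-1}A_t\|_{\rm op}\le1/2$.

Write $\bar u_t=\Sigma^{1/2}u_t$, $\bar v=\Sigma^{-1/2}v$ and $\bar\delta=\Sigma^{1/2}\delta$. Recursion (3.4) becomes
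$$\bar u_t=(I-A_0^{-1}A_t)\bar u_{t-1}+A_0^{-1}\bar v,$$
so $\|\bar u_t\|_2\le\frac52\sqrt M$ for all $t$. It can also be written as
$$\bar u_t-\bar v=B(\bar u_{t-1}-\bar v)-A_0^{-1}(A_t-I)\bar u_{t-1}.$$
Unrolling this identity gives
$$(\Sigma\hat u_v-v)^T\delta=-\bar\delta^TB^J\bar v-\sum_{t=1}^J(A_0^{-1}B^{J-t}\bar\delta)^T(A_t-I)\bar u_{t-1}.$$

In the $t$th summand, both vectors are independent of $A_t$. For such vectors $x,y$, Bernstein's inequality gives $|x^T(A_t-I)y|\le C\|x\|_2\|y\|_2\sqrt{L/b}$ except with probability $2e^{-3L}$. Take a union bound over $t\le J$ and $v\in\mathcal V_1$, and use (S.7). This gives
$$\max_v|(\Sigma\hat u_v-v)^T\delta|\le C\|\delta\|_\Sigma\big(4^{-J}+\sqrt{L/b}\big)\le C\tau\sqrt L .$$
Together with (S.10) for $k=1$, we obtain $\|\check\theta-\theta^*\|_\infty\le C\tau\sqrt L$. The first inequality in (S.12) holds for every $q\ge1$, and it finishes the proof. $\square$

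### S.6 Proof of Corollary 4.1

Since $m\le p^M$ and $s\log(ep/s)\ge\log p$, we have $L\asymp\log p$ and $L_s\asymp\log(ep/s)$. In (b)–(d), also $\log(ep/s)\asymp\log p$. The lower bounds follow from Theorem 2.1.

For the upper bounds we must account for the unknown $\beta$ in the definition of $\mathcal P_h$. Set aside half of the labeled data. Let $\hat\beta$ minimize $\|b\|_1$, subject to the average of $\{Y_i-h(X_i)-X_i^Tb\}^2$ over this half being at most $20(\sigma+G)^2$.

By Markov's inequality, $\beta$ is feasible with probability at least $0.95$. In that case $\Delta=\hat\beta-\beta$ satisfies
$$\|\Delta\|_1\le2\sqrt{Ms}\|\Delta\|_\Sigma,\qquad \Delta^T\hat\Sigma\Delta\le80(\sigma+G)^2,$$
where $\hat\Sigma$ is computed on the same half. Lemma S.3 gives $\|\Delta\|_\Sigma\le C(\sigma+G)$.

Thus $h(x)+x^T\hat\beta$ is within $C(\sigma+G)$ of $f$ in $L_2$, which changes $\tau$ only by a constant factor. Apply Theorems 3.1–3.3 with this function and $\alpha=0.1$ to the remaining data. In (d), $sL\le p$ for large $p$, so Theorem 3.3 applies. $\square$

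### S.7 Discussion

Unlabeled data play two roles in this problem. They average out the part of the misspecification that $h$ explains, which helps in every norm. They also reduce the bias caused by the unknown covariance, which affects the rate only for $q>2$ and requires no model for $f$.

The results have the following limits.

- For $q>2$ and $s^2>p^{1-\gamma}$, our bounds differ by a factor of up to $\log^2p$ when $m\le p^{1-\gamma}$. They do not determine the rate in the window $p^{1-\gamma}<m<Cp\log p$.
- The design constant in Lemma S.5 grows as $\gamma\to0$.
- The tuning uses $\tau$, $s$ and $M$.
- The estimator $\hat\theta_k$ enumerates $p^{O(k)}$ directions. We attain our upper bounds in polynomial time when $q\le2$, when $q=\infty$, when $m\gtrsim s^2L$, and in the setting of Theorem 3.3. We give no polynomial-time method in the remaining cases.
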